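\documentclass[10pt,journal]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\usepackage[ruled]{algorithm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\ex}{\mathsf{E}}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\br}{\bar\rho}
\newcommand{\bw}{\mathbf{w}}

\begin{document}

\title{Hierarchical Stitching with the Optimal Number of Parity Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coded compressed sensing, each of $K$ messages is cut into $n$ sub-blocks of $b$ bits, and the receiver has to stitch the sub-blocks back together. The hierarchical algorithm of Lin, Chang, and Chang \cite{lin} does this with $\log_2K+\log_2n+O(1)$ parity bits per sub-block and $O(nK^2)$ hash operations. For every $b\ge2$ and large $K$, we determine the required number of parity bits per sub-block to within any fixed fraction of a bit, and we attain it with a hierarchical algorithm in the same systematic format. For $n\gg\log_2K$ this number is $\log_2K-g(b)$, where $g(2)\approx0.94$ and $g(b)\to\log_2e$, and the algorithm uses $nK^{1+o(1)}$ operations. With $O(K^2)$ further operations, it remains optimal for $n$ as small as a constant times $(\log_2K)/b+\log_2\log_2K$.
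\end{abstract}

\section{Introduction}

In unsourced multiple access \cite{polyanskiy}, $K$ active devices share one codebook, and the receiver only wants the set of messages that were sent. Coded compressed sensing \cite{ccs} makes this tractable by spreading each message over $n$ time slots and solving one small compressed sensing problem per slot. What remains is to decide which of the recovered sub-blocks belong together. The tree code of \cite{ccs} does so slot by slot. It spends about $\log K$ parity bits per sub-block, which is optimal to first order \cite{fengler}. (We write $\log$ for $\log_2$.) Later outer codes interact with the inner decoder \cite{ampbp} or tolerate lost sub-blocks \cite{andreev,zheng}.

Lin, Chang, and Chang \cite{lin} gave a parallel alternative. Every sub-block has $b$ information bits and $u$ parity bits, and candidates are merged along a complete binary tree. Their main theorem yields $u\le\log K+\log n+O(1)$ and $O(nK^2)$ expected hash operations.

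The decoders of \cite{ccs} and \cite{lin} are \emph{cover decoders}: they accept every codeword all of whose sub-blocks were received. They do not use the fact that every received sub-block must have a sender. The underlying channel is the A-channel \cite{changwolf}, whose mutual information for many users was found in \cite{bassalygo}. Lancho, Fengler, and Polyanskiy \cite{lancho} showed that random codes do considerably better under joint decoding, which searches over all sets of $K$ codewords. They also improved the tree decoder in simulations by post-processing its output. Related efficient decoders are known in group testing \cite{coja,gebhard}. For example, for $n\le(\log K)^{1-\Omega(1)}$ and $nb\ge2\log K$, the guarantee of \cite{gebhard} corresponds to a redundancy of $(1-1/n)\log K$ bits per sub-block. Those designs are not systematic, and their decoders inspect all $2^{nb}$ possible messages. We know of no published stitching algorithm that provably reaches the joint decoding limit in time polynomial in $K$, $n$, and $b$.

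In this letter we reach that limit with a hierarchical algorithm. Near the leaves of the tree, the users are hashed into bins of very small size, and each bin is decoded jointly. This step never discards a true fragment. When it cannot account for all the users, it keeps everything that a cover decoder would keep, and this happens so rarely that the candidate sets stay small. Hence no erasure code is needed, and the rest of the tree can be merged by consistency checks.

Several ingredients are borrowed. The binary tree is that of \cite{lin}, and a similar recursion appears in group testing \cite{npr}. A label repeated in all sub-blocks is used to separate users in \cite{andreev}. Exhaustive decoding of short inner blocks goes back to \cite{forney}, and counting the ways to exchange true codewords for false ones is the usual analysis of joint decoding, as in \cite{lancho}.

Our contributions are the following.

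\noindent (i) A stitching algorithm whose number of parity bits per sub-block is within any fixed $\delta>0$ of an explicit threshold, for every $b\ge2$ (Theorem~\ref{the:main}). Identical sub-blocks are allowed, and for small $b$ they are frequent. Below the threshold every code fails (Proposition~\ref{prop:lower}).

\noindent (ii) A reduction of the work from $O(nK^2)$ to $nK^{1+o(1)}$ operations. One additional $O(K^2)$ step is used to stay optimal when $n=O(\log K)$.

\noindent (iii) A simpler version that removes the $\log n$ term from the bound of \cite{lin} for all $K$, $n$, and $b$, with explicit constants (Corollary~\ref{cor:plain}).

\section{The stitching problem}

There are $K$ users with a common encoder, each holding a message of $nb$ bits, where $n=2^M$. The $j^{th}$ sub-block of a user consists of the $j^{th}$ string of $b$ information bits, unchanged, followed by $u$ parity bits. In slot $j$ the receiver learns the \emph{set} of the $j^{th}$ sub-blocks, without senders or multiplicities. Recovery is correct if the receiver outputs exactly the set of messages sent.

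Let $H$ be the binary entropy function, and put
\[
\gamma(\rho)=1-e^{-\rho},\qquad f(\rho)=H(\gamma(\rho))/\rho .
\]
This is the limiting mutual information per user of the A-channel with uniform inputs and $\rho$ users per symbol \cite{bassalygo}. By the next lemma, $f$ decreases from $\infty$ to $0$. We write $\rho(x)$ for the solution of $f(\rho)=x$.

\begin{lemma}\label{lem:f}
(i) The function $e^\rho f(\rho)$ is decreasing.

\noindent (ii) If $0<\rho'\le\rho\le1$, then $f(\rho')-f(\rho)\ge e^{-1}\log(\rho/\rho')$.

\noindent (iii) If $x\ge1$, then $\rho(x)\le1/x$ and $2^{1/4}\le2^x\rho(x)\le e$.
\end{lemma}

\begin{IEEEproof}
We have
\begin{equation}\label{eq:f}
f(\rho)\ln2=e^{-\rho}+\frac{\gamma(\rho)}{\rho}\ln\frac1{\gamma(\rho)} .
\end{equation}
Expanding the logarithm in powers of $e^{-\rho}$ gives
\[
e^\rho f(\rho)\ln2=1+\sum_{i\ge1}\frac{\gamma(i\rho)}{i(i+1)\rho}.
\]
Each term of the sum is decreasing, which proves (i). On $(0,1]$, the ratio $\gamma/\rho$ decreases and is at least $1-1/e$, while $d\ln\gamma/d\ln\rho\ge1/(e-1)$. So (ii) follows from \eqref{eq:f}. The bound $H\le1$ gives $\rho(x)\le1/x$. Finally, for $\rho\le1$ we have $H(\gamma)\le\gamma\log(e/\gamma)\le\rho\log(e/\rho)$ and
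\[
f(\rho)\ge\frac{\log e}{e}+\Big(1-\frac\rho2\Big)\log\frac1\rho\ge\log\frac1\rho+\frac14 .
\]
These give the rest of (iii).
\end{IEEEproof}

Let $g(x)=x+\log\rho(x)$. Then $g(2)\approx0.94$, $g(4)\approx1.16$, $g(8)\approx1.40$, and $g(x)\to\log e$ by \eqref{eq:f}. For $\chi\in\{0,1\}$, define
\begin{equation}\label{eq:ustar}
x=b-\chi\frac{\log K}{n},\qquad
u^*_\chi=\Big(1-\frac\chi n\Big)\log K-g(x).
\end{equation}
Equivalently, $K2^{-b-u_\chi^*}=\rho(x)$. The threshold of the stitching problem will turn out to be $u_1^*$. When $b-(\log K)/n\ge1$, Lemma~\ref{lem:f}(ii) gives
\begin{equation}\label{eq:gap}
0\le u_0^*-u_1^*\le e(\log K)/n .
\end{equation}

We use two standard facts. First, $\nu$ independent uniform samples from $q$ symbols contain $q(1-(1-1/q)^\nu)$ distinct symbols on average, and this is within $\nu/(2q)$ of $q\gamma(\nu/q)$. Second, if $Z$ is a function of $D$ independent variables, each of which can change it by at most $c$, then each tail of $Z-\ex Z$ beyond $t$ has probability at most $\exp(-2t^2/(Dc^2))$ \cite{mcdiarmid}.

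The lower bound is a counting argument of the kind used in \cite{bassalygo,gebhard}.

\begin{proposition}\label{prop:lower}
Let $0<\delta\le1/4$, and let the messages be independent and uniform. Suppose that $b-(\log K)/n\ge1.9$ and $u\le u_1^*-\delta$. Then any encoder, systematic or not, and any decoder recover the messages with probability at most $2e^{-cK}$ for $K\ge K_0$. Here $c>0$ and $K_0$ depend only on $\delta$.
\end{proposition}

\begin{IEEEproof}
We may take the code to be deterministic. Let $\chi=1$, and enlarge the alphabet of sub-blocks to size $Q=\lfloor K/(2^\delta\rho(x))\rfloor\ge2^{b+u}$. Put $\rho=K/Q$, $\gamma=\gamma(\rho)$, and $\eta=(\delta/(4e))^2$. For large $K$, Lemma~\ref{lem:f} gives $\rho\le0.65$ and $f(\rho)\le x-\delta/e$.

Let $Z\le nK$ be the total number of received sub-blocks. By concavity, $\ex Z$ is largest for uniform sub-blocks, so $\ex Z\le n(Q\gamma+1/2)$. One message changes $Z$ by at most $n$. Thus, except with probability $e^{-\eta^2K/2}$,
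\[
Z\le nQ\gamma',\qquad\gamma'=\min\{\rho,\gamma+\eta\rho\}\le1/2 .
\]
Since $\gamma'-\gamma\le\rho\min\{\rho,\eta\}\le\rho\sqrt{\rho\eta}$ and $\sqrt\rho\log(1/\gamma)\le2$, the concavity of $H$ gives $H(\gamma')\le\rho(f(\rho)+2\sqrt\eta)$. The number of observations with $Z\le nQ\gamma'$ is therefore at most
\[
2^{nQH(\gamma')}\le2^{nK(x-\delta/(2e))}.
\]
Each observation is decoded correctly for at most $K^K$ of the $2^{nbK}$ message vectors, a fraction $2^{-nKx}$. Hence the probability of success is at most $e^{-\eta^2K/2}+2^{-\delta nK/(2e)}$.
\end{IEEEproof}

Proposition 1 of \cite{lin} states a lower bound of $(1-2/n)\log K$ parity bits per sub-block. It counts all choices of $K$ chains of sub-blocks, including those that leave a received sub-block unused. The receiver can reject such choices without any parity bits. That bound does not hold for recovery with a small probability of error, and our algorithm goes below it when $n\gg\log K$.

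\section{Hierarchical stitching with joint decoding}

\subsection{Tags on the complete binary tree}\label{sec:tree}

We index the tree as in \cite{lin}. The root is $(0,0)$, the children of $(m,\ell)$ are $(m+1,2\ell)$ and $(m+1,2\ell+1)$, and the sub-blocks are the leaves at level $M$.

Our parity bits are computed from the root downward. A \emph{fragment} at node $(m,\ell)$ is a pair $(w,\sigma)$, where $w$ is a value of the information bits below the node and $\sigma$ is a \emph{tag} of $t_m$ bits. The node has a hash function $h_{m,\ell}$ with
\[
p_m=2t_{m+1}-t_m
\]
output bits. To \emph{split} $(w,\sigma)$, the encoder appends $h_{m,\ell}(w,\sigma)$ to $\sigma$ and cuts the result into two equal parts. These are the tags of the two children. A fragment is \emph{true} if it is computed by one of the users under consideration, and \emph{false} otherwise.

To \emph{merge} the candidate sets of two children, the receiver goes through all pairs of candidates. It concatenates the information bits into $w$, and it reads the concatenated tags as a tag $\sigma$ followed by $p_m$ further bits. If these bits equal $h_{m,\ell}(w,\sigma)$, then $(w,\sigma)$ joins the candidate set $S(m,\ell)$. Because the tag is hashed too, every false fragment faces a fresh check, even if its information bits are those of some user.

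\subsection{Parity bits}\label{sec:parity}

Fix $0<\delta\le1/4$ and a target error probability $0<\epsilon\le1/2$, and put $\Lambda=\log(K/\epsilon)$. The algorithm has a \emph{fast mode} ($\chi=0$) and a \emph{tight mode} ($\chi=1$). The constants $A_1,A_2,A_3,A$ depend only on $\delta$, and each is sufficiently large in terms of the earlier ones. Constants in $O(\cdot)$ may depend on $\delta,A_1,A_2,A_3$. We assume that $b\ge2$, $K\ge A$, and
\begin{equation}\label{eq:n}
n\ge A\Big(\frac{\log K}{b}+\log\log K+\log\frac1\epsilon\Big).
\end{equation}
In particular, $nb\ge A\Lambda$, $n\ge A\log\Lambda$, and $x\ge(1-1/A)b\ge0.95b$. We take $u=\lceil u_\chi^*+\delta\rceil$; any further parity bits are set to zero. Let $\br=2^{-\delta/2}\rho(x)$ and $\xi=\delta/36$.

\emph{Groups.} In each half of the codeword, a user has an $a$-bit \emph{label}. The users with a given label form a \emph{group} of that half. Here $a$ is the largest integer with $K2^{-a}\ge A_3\Lambda$, or $0$ if that integer is negative. We design for groups of at most
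\[
N=\lfloor2^{\delta/4}K2^{-a}\rfloor
\]
users. Note that $\log K\le K2^{-a}\le N=O(\Lambda)$, so $N$ is large.

\emph{Blocks.} Let $L$ be the least power of 2 with $L\ge A_1\lceil(\log N)/b\rceil$. Then
\begin{equation}\label{eq:L}
bL\ge A_1\log N,\qquad A_1\le L\le2A_1\log N\le n/2 .
\end{equation}
A \emph{block} consists of the $L$ sub-blocks below a node at level $m_0=M-\log L$. For $1\le m\le m_0$ we set
\[
t_m=p+s2^{m_0-m},\quad p=\lceil\log(4N)\rceil,\quad s=\lceil\xi L\rceil ,
\]
so that $p_m=p$ for $1\le m<m_0$.

\emph{Bins.} In each block, a group is divided into $B=2^d$ \emph{bins}. Put $q=2^{b+u-a-d}$ and $k=\br q$, where $d$ is the largest integer for which $k\ge A_2\log N$. By the choice of $u$,
\begin{equation}\label{eq:k}
2^{\delta/4}N\le Bk\le3N,\qquad k<2A_2\log N .
\end{equation}

\emph{Address bits.} In each block, $V=\chi\lfloor L(\log K)/n\rfloor$ fixed information positions are called \emph{address bits}. They are spread as evenly as possible, with $v_j$ of them in sub-block $j$, so $|v_j-(b-x)|\le1$. The address bits of a half become part of its label, and \emph{they are left out of all fragments}. They fit into the label. Indeed, if $V>0$, then $n\le L\log K=O(\log^2K)$, so $\Lambda=O(\log^2K)$ by \eqref{eq:n}, and $a\ge\frac12\log K\ge nV/(2L)$.

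Sub-block $j$ also carries $c_j=\log q-b+v_j$ \emph{check bits}. Lemma~\ref{lem:f}(iii) gives $c_j\ge\log k-3>0$. The encoder is Algorithm~\ref{alg:parity}. It places $(a-v_j)+d+c_j=u$ parity bits in every sub-block.

\begin{algorithm}
\caption{Computing the parity bits}\label{alg:parity}
\noindent{\bf Input} A message of $nb$ bits.

\noindent{\bf Output} The $u$ parity bits of each sub-block.

\noindent 1: Apply a hash function $h_*$ to the whole message. Its output supplies the two tags at level 1 and the following label bits.

\noindent\quad Fast mode: $a$ bits, used as the label of both halves.

\noindent\quad Tight mode: $a-nV/(2L)$ separate bits for each half. Together with the address bits of that half, they form its label.

\noindent 2: For $m=1,\ldots,m_0-1$, split every fragment at level $m$.

\noindent 3: For each block $\ell$, apply a hash function $h_{m_0,\ell}$ to its fragment. The output is a $d$-bit bin index and $c_j$ check bits for each sub-block $j$ of the block.

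\noindent 4: The parity bits of sub-block $j$ are the label of its half (without its own $v_j$ address bits), the bin index, and its check bits.
\end{algorithm}

The label and the bin can be read from any single sub-block. Its remaining $\log q$ bits, namely the non-address information bits and the check bits, are called its \emph{symbol}.

The function $h_*$ has $P=a+2t_1$ output bits in the fast mode, and $P=2a-nV/L+2t_1$ in the tight mode. Since $2^{a+p}\ge4K$ and $2t_1\ge2p+\xi n$, in both modes
\begin{equation}\label{eq:P}
2^P\ge16K2^{\xi n}.
\end{equation}

\subsection{The stitching algorithm}

Fix a group, a block, and a bin. A fragment of the block is \emph{covered} if the block's hash function sends it to this bin and each of its $L$ symbols was received there in the corresponding slot. An \emph{explanation} of the bin is a set of covered fragments that together use all the symbols received in the bin. The true fragments of the bin form an explanation.

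Suppose that the sizes of the smallest explanations of the $B$ bins add up to the size of the group. Then in every bin the true fragments form a smallest explanation. So a fragment that lies in no smallest explanation can safely be discarded. Algorithm~\ref{alg:stitch} applies this rule with an estimate $\hat K$ of the size of the group.

\begin{algorithm}
\caption{Hierarchical stitching with joint decoding}\label{alg:stitch}
\noindent{\bf Input} The sets of sub-blocks received in the $n$ slots.

\noindent{\bf Output} A set of messages.

\noindent 1: Sort the sub-blocks by group and bin. In each bin, list the covered fragments by trying every tag with every choice of $L$ received symbols.

\noindent 2: In each bin, find all the smallest explanations, trying only sets of size at most $k$. The bin \emph{fails} if there is none. It fails without a search if one of its slots has more than $k$ symbols.

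\noindent 3: For each group and block, let $\mu$ be the sum of the smallest sizes over the bins, or $-1$ if a bin failed. For each group, let $\hat K$ be the maximum of its values $\mu$ and of its numbers of received sub-blocks in the individual slots.

\noindent 4: If $\mu=\hat K$, the candidate set of the group at this block is the union of the smallest explanations of its bins. Otherwise it is the set of all covered fragments.

\noindent 5: For $m=m_0-1,\ldots,1$, merge the candidate sets within each group.

\noindent 6: Build a bipartite multigraph on the groups of the two halves. A candidate of a left group and a candidate of a right group, with the two labels, specify a message and a claimed value of $h_*$. They give an edge if the claim is right. In the fast mode, try only groups with equal labels.

\noindent 7: Find a set of edges in which every group has degree equal to its $\hat K$, and output the corresponding messages.
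\end{algorithm}

All bins can be processed in parallel, and Step 5 takes fewer than $\log n$ parallel rounds. In the fast mode, Step 7 just selects $\hat K$ edges for each label. In the tight mode it is a maximum flow problem, solved by at most $K$ augmentations.

\subsection{Analysis}

\begin{definition}
A random function is \emph{$D$-wise independent} if its values at any $D$ or fewer distinct inputs are independent and uniform.
\end{definition}

We use the following two conditions.

\noindent (A1) Each hash function is $(2K+1)$-wise independent. The hash functions are independent of each other and of the messages.

\noindent (A2) The information bits are independent and uniform.

Condition (A2) is the one in \cite{lin}. Condition (A1) asks for more independence than \cite{lin} does, but it is only a design choice. It is met by truncating the values of a random polynomial of degree at most $2K$ over a binary field large enough to hold the inputs and outputs \cite{wegman}.

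By an \emph{operation} we mean one hash evaluation, or one elementary step on a fragment, sub-block, or edge. The receiver can evaluate each hash function in a single batch. By fast multipoint evaluation \cite{gathen}, a batch of $T$ inputs costs $(T+K)(\log K)^{O(1)}$ field operations.

We start with merging. Consider at most $N$ users, and a node whose candidate set is determined by their fragments at that node and by the hash functions at or below it. Let $\bw$ denote the information bits of those fragments. Define $\Phi(\bw)$ as the \emph{maximum}, over all values of the users' tags at the node, of the expected size of the candidate set. The expectation is over the hash functions.

\begin{lemma}\label{lem:merge}
Assume (A1). Let $\Phi'(\bw')$ and $\Phi''(\bw'')$ refer to the two children of a node at level $m$. Merging keeps all true fragments, it examines at most $\Phi'(\bw')\Phi''(\bw'')$ pairs on average, and
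\[
\Phi(\bw)\le N+2^{-p_m}\Phi'(\bw')\Phi''(\bw'').
\]
\end{lemma}

\begin{IEEEproof}
Fix the tags at the node, and condition on the values of its hash function at the true fragments. This fixes the true fragments of both children. The two candidate sets are then independent of each other and of the node's hash function. Their expected sizes are at most $\Phi'$ and $\Phi''$. The two parts of a true fragment pass the check, and there are at most $N$ true fragments. By (A1), a pair that specifies a false fragment passes with probability $2^{-p_m}$.
\end{IEEEproof}

This lemma already improves the bound of \cite{lin}. Consider the \emph{plain version} of the scheme, which has no groups, bins, or address bits. The tag of the root is a $t_0$-bit hash of the message. Splitting continues down to the leaves, whose tags of $t_M=u$ bits are the parity bits. The receiver merges up to the root and checks the root tag.

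\begin{corollary}\label{cor:plain}
Assume (A1). Let $0<C\le K$ and $2^u\ge(1+2/C)K$. The tag lengths of the plain version can be chosen so that, for any $K$ messages, every candidate set has expected size at most $(1+C)K$, and the probability of error is at most $\big((1+2/C)K2^{-u}\big)^n$.
\end{corollary}

\begin{IEEEproof}
Define
\begin{equation}\label{eq:phi}
\phi_M=K,\qquad\phi_m=K+2^{-p_m}\phi_{m+1}^2 .
\end{equation}
By Lemma~\ref{lem:merge}, $\ex|S(m,\ell)|\le\phi_m$. A false fragment at the root passes the last check with probability at most $2^{-t_0}$, so the probability of error is at most $\phi_02^{-t_0}$.

Let $p_m$ be the least integer with $2^{-p_m}\phi_{m+1}^2\le CK$, and let $t_m=2t_{m+1}-p_m$. Then $p_m\ge0$, $\phi_m\le(1+C)K$, and $\phi_m\le(1+2/C)2^{-p_m}\phi_{m+1}^2$. Hence $y_m=(1+2/C)\phi_m2^{-t_m}$ satisfies $y_m\le y_{m+1}^2$. As $y_M\le1$, all the $t_m$ are nonnegative, and $\phi_02^{-t_0}\le y_M^n$.
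\end{IEEEproof}

We return to the full algorithm. Put $r=(bL-V+s)/L$ and $\lambda=2^r\br$. Then $x\le r\le x+3\xi$. Since $x\ge2-2/A$, Lemma~\ref{lem:f}(iii) gives
\[
2^x\rho(x)^2\le\min\{2^x/x^2,\ e^22^{-x}\}\le2^{\delta/4}.
\]
Together with Lemma~\ref{lem:f}(ii) and (iii), this yields
\begin{equation}\label{eq:facts}
\begin{gathered}
1\le\lambda\le\min\{e,2^{x/2}\},\qquad f(\br)-r\ge\delta/10,\\
\lambda\br\le\min\{2^{-\delta/2},\ e^22^{-x}\}.
\end{gathered}
\end{equation}

Fix a group and a block, and condition on the true fragments and their hash values. Given a bin and a sequence of $L$ symbols, there are $2^{p+s}$ fragments with the matching information bits. So the expected number of false fragments with that bin and those symbols is at most
\begin{equation}\label{eq:omega}
\frac{2^{p+s}}{B\,2^{\sum_jc_j}}=\frac{2^p}{B}\Big(\frac{2^r}{q}\Big)^L\le\omega:=8k\Big(\frac\lambda k\Big)^L .
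\end{equation}

Now consider a bin with $\nu\le k$ users whose fragments are distinct. For a set $J$ of these users, let $Y_j(J)$ be the set of their symbols in slot $j$. Write $Y_j$ when $J$ consists of all $\nu$ users. For a nonempty set $I$ of users, let $U_j=Y_j\setminus Y_j(I^c)$.

An \emph{exchange} is a pair $(I,F)$, where $F$ is a set of at most $|I|$ false fragments, such that replacing the fragments of $I$ by $F$ gives an explanation. Let $R_j(I,i')$ be the number of sequences in $Y_j^{i'}$ that contain every element of $U_j$. By (A1) and \eqref{eq:omega}, the conditional expected number of exchanges $(I,F)$ with given $I$ and $|F|=i'$ is at most
\[
X(I,i')=\frac{\omega^{i'}}{i'!}\prod_{j=1}^LR_j(I,i').
\]

\begin{lemma}\label{lem:bin}
Suppose that the $\nu L$ symbols of the bin are independent and uniform. They determine an event $\mathcal T$ with $\pr(\mathcal T)\ge1-2^{-k}$ such that
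\begin{align}
\ex\Big[1_{\mathcal T}\sum_I|I|\,X(I,|I|)\Big]&\le1,\label{eq:equal}\\
\lambda^L\,\ex\Big[1_{\mathcal T}\sum_I\sum_{i'<|I|}X(I,i')\Big]&\le N^{-3}.\label{eq:shrink}
\end{align}
\end{lemma}

\begin{IEEEproof}
Write $i=|I|$ and $y=i/k$. Let $\beta=(1-2^{-\delta/2})/(2e)$ and $\theta=(1+2^{-\delta/2})/2<1$.

\emph{(i) Small exchanges, $y\le\beta$.} By choosing a position for each element of $U_j$, we get $R_j\le k^{i'}y^{|U_j|}$. Also $R_j=0$ if $|U_j|>i'$. Thus
\begin{equation}\label{eq:small}
X(I,i')\le\frac{(8k\lambda^L)^{i'}}{i'!}\prod_jy^{|U_j|}1_{\{|U_j|\le i'\}} .
\end{equation}
In slot $j$, reveal the symbols of $I^c$, and then those of $I$ one at a time. Each of the latter repeats an earlier symbol with conditional probability at most $k/q=\br$, and $|U_j|$ counts those that do not. Summing over the set of repeats gives
\begin{align*}
\ex[y^{|U_j|}]&\le(\br+y)^i,\\
\ex[y^{|U_j|}1_{\{|U_j|<i\}}]&\le(\br+y)^i-y^i\le i\br(\br+y)^{i-1}.
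\end{align*}
By \eqref{eq:facts}, $\lambda(\br+y)\le\theta$. As $y\ge1/k$,
\begin{align*}
\tau_i&:=60y^{-2}\big(\lambda(\br+y)\big)^L\\
&\le60e^2(1+\br k)^2\theta^{L-2}\le\theta^{L/2}.
\end{align*}
To check the last step, suppose first that $2^x\ge k$. Then $\br k\le e$, and $L\ge A_1$ suffices. Otherwise $b\le2\log k$, so $L\ge(\log N)/(2\log k)$. This suffices because $k=O(\log N)$ and $N$ is large.

There are at most $(e/y)^i$ sets $I$ of size $i$, and $(8k\lambda^L)^i/i!\le(8e\lambda^L/y)^i$. So these sets contribute at most $i\tau_i^i$ to \eqref{eq:equal}. The sum over $i$ is at most $1/2$.

For \eqref{eq:shrink}, note that
\[
\lambda^L\sum_{i'<i}\frac{(8k\lambda^L)^{i'}}{i'!}\le\frac{(8k\lambda^L)^i}{i!}.
\]
Hence the sets of size $i$ contribute at most $\tau_i^i$, and also at most $60k^2(i\lambda\br)^L\tau_i^{i-1}$. The sum over $i$ is at most
\[
\min\Big\{2\theta^{L/2},\ 60k^2\Big(\frac{e^22^{-x}}{(1-\sqrt\theta)^2}\Big)^L\Big\}\le60k^22^{-\kappa bL}
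\]
for some $\kappa=\kappa(\delta)>0$. (Use the second term for large $b$ and the first for the remaining $b$.) By \eqref{eq:L}, this is at most $N^{-3}/2$ once $A_1\ge4/\kappa$.

\emph{(ii) Large exchanges, $y>\beta$.} Choose $0<\zeta\le0.09\beta$ and then $\eta>0$, depending only on $\delta$, so that
\begin{equation}\label{eq:zeta}
\zeta+\eta\big(1+2\ln(2/\zeta)\big)\le\frac{\beta\delta\ln2}{40}.
\end{equation}
Let $\mathcal T$ be the event that, for every set $J$ of users of the bin,
\[
\Big|\frac1L\sum_j|Y_j(J)|-q\gamma(|J|/q)\Big|\le\eta k .
\]
By the two facts stated before Proposition~\ref{prop:lower}, $\pr(\mathcal T^c)\le2^{k+1}e^{-\eta^2kL/2}\le2^{-k}$.

The exponential generating function of $R_j(I,\cdot)$ is $(e^z-1)^{|U_j|}e^{z(|Y_j|-|U_j|)}$. So for every $z>0$,
\[
R_j(I,i')\le i'!\,z^{-i'}e^{z|Y_j|}\gamma(z)^{|U_j|}.
\]
Take $z=z_0+\zeta\le1$, where $z_0=i/q=y\br$. Since $\br=2^{-r}\lambda\le0.27\lambda$, we have $z\le0.36\lambda y\le\lambda y/e$. The sequence $i'!\,(\lambda/(kz))^{i'}$ is log-convex. It equals 1 at $i'=0$, and it is at least $(\lambda y/(ez))^i\ge1$ at $i'=i$. Its maximum over $i'\le i$ is therefore at $i$, and
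\begin{equation}\label{eq:large}
\sum_{i'\le i}X(I,i')\le e^{8k}\prod_j\Big[i!\Big(\frac{2^r}{qz}\Big)^ie^{z|Y_j|}\gamma(z)^{|U_j|}\Big].
\end{equation}

Put $\bar Y=q\gamma(\nu/q)\le k$ and $\bar U=qe^{-\nu/q}(e^{z_0}-1)\le i$. On $\mathcal T$, the average of $|Y_j|$ is at most $\bar Y+\eta k$, and the average of $|U_j|$ is at least $\bar U-2\eta k$. Consider
\[
G(t)=-i\ln t+t\bar Y+\bar U\ln\gamma(t).
\]
Its derivative $-i/t+\bar Y+\bar U/(e^t-1)$ is at most $k$, so $G(z)\le G(z_0)+\zeta k$. By \eqref{eq:f} and Lemma~\ref{lem:f}(i), using $z_0\le\nu/q\le\br$,
\begin{align*}
G(z_0)&=i\ln(eq/i)-ie^{-\nu/q}e^{z_0}f(z_0)\ln2\\
&\le i\ln(eq/i)-if(\br)\ln2 .
\end{align*}
Now use $i!\le e\sqrt k\,(i/e)^i$, $\gamma(z)\ge\zeta/2$, \eqref{eq:facts}, and \eqref{eq:zeta}. On $\mathcal T$, the right side of \eqref{eq:large} is at most
\[
e^{8k}\Big(e\sqrt k\,2^{-i(f(\br)-r)}2^{\beta\delta k/40}\Big)^L\le e^{8k}2^{-\beta\delta kL/20}.
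\]
There are at most $2^k$ sets $I$. For large $A_1$ their total is at most $2^{-k}$. This adds at most $k2^{-k}\le1/2$ to \eqref{eq:equal}. It adds at most $e^L2^{-k}$ to \eqref{eq:shrink}, which is below $N^{-3}/2$ because $A_2$ is large in terms of $A_1$.
\end{IEEEproof}

The \emph{ideal algorithm} is Algorithm~\ref{alg:stitch} with each $\hat K$ replaced by the true size of the group. Its candidate sets contain all true fragments, and Lemma~\ref{lem:merge} applies to them. For a group and a block, let $\Psi(\bw)$ be the maximum, over the users' tags, of the probability that $\mu$ differs from the size of the group.

\begin{lemma}\label{lem:block}
Assume (A1). Consider a block and a group of at most $N$ users in the ideal algorithm, with $\bw$ uniform. Then
\[
\ex\,\Phi(\bw)\le2N,\qquad\ex\,\Psi(\bw)\le1/N .
\]
For any $\bw$ and any tags, Steps 1--4 use $N^{O(L)}$ operations on average for this block and group.
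\end{lemma}

\begin{IEEEproof}
The number $\nu$ of distinct true fragments in a bin is binomial, with mean at most $N/B\le2^{-\delta/4}k$. As $A_2$ is large in terms of $A_1$,
\begin{equation}\label{eq:mom}
\ex[\nu^t]\le(N/B+t)^t\le k^t,\qquad t=1,\ldots,2L .
\end{equation}
By \eqref{eq:omega}, the conditional expected number of false covered fragments in the bin is at most $8k(\lambda\nu/k)^L$. Recall also that $8Bk\le24N$. We count the false candidates in four cases.

(a) Two users have the same information bits in $\bw$. This has probability at most $N^22^{-xL}$. By \eqref{eq:mom}, the case contributes at most
\[
N^22^{-xL}\cdot24N\lambda^L\le24N^32^{-xL/2}\le1 .
\]

Outside case (a), the true fragments are distinct whatever the tags are. Their bins and check bits are then independent and uniform. The bounds below are nonnegative functions of the bins and symbols, and they do not involve the tags. When averaging them over $\bw$, we may therefore drop the condition of distinctness. All bins and symbols become independent and uniform. Call the block \emph{regular} if every bin has at most $k$ users and satisfies its event $\mathcal T$.

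(b) The block is not regular. By the Chernoff bound and Lemma~\ref{lem:bin}, this has probability $\pi\le B(e^{-ck}+2^{-k})$, with $c=c(\delta)>0$. For large $A_2$ we get $\pi\le(24Ne^L)^{-2}$. By \eqref{eq:mom} and the Cauchy--Schwarz inequality, the contribution is at most $24N\lambda^L\sqrt\pi\le1$.

(c) The block is regular and $\mu$ equals the size of the group. Every false candidate then lies in $F$ for an exchange with $|F|=|I|$. By \eqref{eq:equal}, the contribution is at most $B\le N/2$.

(d) The block is regular and $\mu$ is smaller. No bin of a regular block fails, so some bin has an exchange with $|F|<|I|$. Condition also on the hash values of $F$. By (A1), the expected number of false covered fragments in the block is still at most $|F|+24N\lambda^L\le25N\lambda^L$. Summing over the exchanges with \eqref{eq:shrink}, the contribution is at most $25BN^{-2}\le1$. This case has probability at most $BN^{-3}$.

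Adding the true fragments gives $\ex\,\Phi\le3N/2+3\le2N$. Cases (a), (b), and (d) give
\[
\ex\,\Psi\le N^22^{-xL}+\pi+BN^{-3}\le1/N .
\]

In one bin, Step 1 tries at most $2^{p+s}k^L$ fragments on average, by \eqref{eq:mom}. Step 2 searches only if each slot has at most $k$ symbols. The expected number of sets that it tries is thus at most
\[
\ex[2^\nu]\sum_{i'\le k}\frac{(8k\lambda^L)^{i'}}{i'!}\le e^{9k}\lambda^{kL}.
\]
Both bounds are $N^{O(L)}$, and there are $B\le N$ bins.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}\label{the:main}
Assume (A1) and (A2). For every $0<\delta\le1/4$ there is a constant $A$ with the following property. Let $K\ge A$, $b\ge2$, $0<\epsilon\le1/2$, and $\chi\in\{0,1\}$, and let $n=2^M$ satisfy \eqref{eq:n}. If
\[
u\ge\Big(1-\frac\chi n\Big)\log K-g\Big(b-\chi\frac{\log K}n\Big)+\delta ,
\]
then Algorithm~\ref{alg:stitch}, run with a suitable time limit, recovers all $K$ messages with probability at least $1-\epsilon$. With $\Lambda=\log(K/\epsilon)$, its expected number of operations is at most
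\begin{equation}\label{eq:work}
nK\Lambda^{A(1+(\log\Lambda)/b)}+\chi AK^2 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
We bound the probabilities of four bad events, each by $\epsilon/10$.

(i) Two messages coincide. This has probability at most $K^22^{-nb}\le\epsilon/10$. For distinct messages, the $K$ values of $h_*$ are independent and uniform. In bounding nonnegative quantities outside this event, we may thus let each user draw its value of $h_*$ independently of everything else.

(ii) Some group has more than $N$ users. In each half the labels are independent and uniform. The event is impossible if $a=0$. Otherwise the Chernoff bound gives probability at most $2Ke^{-cA_3\Lambda}\le\epsilon/10$, with $c=c(\delta)>0$.

Now condition on the address bits and the users' values of $h_*$, with (ii) not occurring. This fixes the groups and the tags at level 1. The information bits of the fragments remain independent and uniform. The functions $\Phi$ of two sibling nodes depend on disjoint sets of these bits, so they are independent. Since $N+2^{-p}(2N)^2\le2N$, Lemmas~\ref{lem:block} and~\ref{lem:merge} show by induction that in the ideal algorithm
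\begin{equation}\label{eq:2N}
\ex\,\Phi\le2N\quad\text{for all groups and levels }1,\ldots,m_0 .
\end{equation}
The candidate sets of the left half are independent of those of the right half.

(iii) Some $\hat K$ is wrong. The estimate never exceeds the size of the group. Suppose first that $b\le4\log N$, so that $L\le10A_1(\log N)/b$. An underestimate requires $\mu$ to be wrong in all $n/(2L)$ blocks of the half. Given the information bits and the hash functions above level $m_0$, these events are independent, and their probabilities are bounded by the values $\Psi$ of the blocks. These values are themselves independent. By Lemma~\ref{lem:block}, the probability is at most
\[
N^{-n/(2L)}\le2^{-nb/(20A_1)}.
\]
Suppose next that $b>4\log N$. An underestimate requires that, in each of the $n/2$ slots, two users of the group have the same information bits. This has probability at most $(N^22^{-x})^{n/2}\le2^{-nb/5}$. There are at most $2K$ groups and $nb\ge A\Lambda$, so the total is at most $\epsilon/10$ in both cases.

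Outside (i)--(iii), Algorithm~\ref{alg:stitch} coincides with the ideal algorithm. The $K$ true edges then form a solution of Step 7.

(iv) Step 7 has another solution. In the symmetric difference of the two solutions, direct the true edges from left to right and the false edges from right to left. Every vertex has equal in-degree and out-degree. Hence there is a directed cycle, with $\ell$ true and $\ell$ false edges for some $1\le\ell\le K$.

Let $S_i'$ and $S_i''$ be the ideal level-1 candidate sets of the left and right groups of user $i$, and put
\[
W=2^{-P}\sum_{i=1}^K|S_i'||S_i''| .
\]
These sets depend on $h_*$ only through its values at the messages sent. An edge is determined by its message, so the $\ell$ false edges carry distinct messages that were not sent. By (A1), $\ell$ given pairs of candidates with such messages all become edges with conditional probability $2^{-P\ell}$. If the true edges of the cycle belong to users $i_1,\ldots,i_\ell$, there are at most $\prod_t|S'_{i_t}||S''_{i_t}|$ choices for the pairs. So a cycle exists with conditional probability at most
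\[
\min\Big\{1,\sum_{\ell\ge1}W^\ell\Big\}\le2W .
\]
By \eqref{eq:2N}, \eqref{eq:P}, and \eqref{eq:n},
\[
2\,\ex W\le8KN^22^{-P}\le N^22^{-\xi n}\le\epsilon/10 .
\]

It remains to count the operations. We first count only those performed outside (i)--(iii). There are at most $K$ groups in each half, so Steps 1--4 cost $nKN^{O(L)}$ on average by Lemma~\ref{lem:block}. Step 5 costs $O(nKN^2)$ by \eqref{eq:2N}. In the fast mode, Steps 6 and 7 cost $O(KN)$. In the tight mode, Step 6 tries at most $(2^{a+1}N)^2\le16K^2$ pairs on average. By \eqref{eq:P}, it produces at most $2K$ edges on average, so Step 7 costs $O(K^2)$. The expected total is at most some
\[
T_0=nK\Lambda^{O(1+(\log\Lambda)/b)}+O(\chi K^2).
\]
Stop the algorithm after $2T_0/\epsilon$ operations. By Markov's inequality, this adds at most $\epsilon/2$ to the probability of error, which stays below $\epsilon$. The unconditional expected cost is then at most $T_0+(3\epsilon/10)(2T_0/\epsilon)\le2T_0$. This proves \eqref{eq:work}.
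\end{IEEEproof}

Theorem~\ref{the:main} with $\chi=1$ and Proposition~\ref{prop:lower} show that $u_1^*$ is a sharp threshold throughout the range \eqref{eq:n}. By \eqref{eq:gap}, the fast mode is within $2\delta$ of it as soon as $n\ge(e/\delta)\log K$. If $\epsilon\ge K^{-O(1)}$, the first term of \eqref{eq:work} is $nK^{1+o(1)}$. It is $nK(\log K)^{O(1)}$ if in addition $b\ge\log\log K$.

Since $u$ is an integer, the gain is best expressed as the number of users that a given format can serve. Let $n\gg\log K$. A random code has about $(2^b\gamma(K2^{-b-u}))^n$ false covered codewords, so its cover decoder is limited to $K\approx-2^{b+u}\ln(1-2^{-b})$. For $b=2,4,8$ and $b\to\infty$, the limits on $K/2^u$ are $1.15$, $1.03$, $1.00$, and $1$. Theorem~\ref{the:main} raises them to $2^{g(b)}$, that is, to $1.92$, $2.23$, $2.64$, and $e$, and no code does better.

The constant $A$ is large, and we do not claim that the joint decoding step is practical for a few hundred users. The plain version does help at that scale. For $K=300$ and $n=32$, the example in \cite{lin} uses 10 parity bits per sub-block. It bounds the expected size of the candidate sets by $3000$ and the probability of error by about $2\times10^{-3}$. Take instead $u=9$, $p_4=6$, and $p_3=p_2=p_1=p_0=11$, so that
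\[
(t_5,\ldots,t_0)=(9,12,13,15,19,27).
\]
The recursion \eqref{eq:phi} gives $\phi_m\le1866$ at every level. With one parity bit fewer in each sub-block, the probability of error is at most
\[
1866\cdot2^{-27}<1.4\times10^{-5}.
\]

\end{document}
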